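# How Wide Can Focus Be? Optimal Error Profiles for Target Range LDP Frequency Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Zhang, Lu, Du and Yan tune a count mean sketch to a target frequency under Local Differential Privacy (LDP). We ask which frequencies one protocol can serve at the same time. Let $v(\lambda)$ be the mean square error, per client, on items of relative frequency $\lambda$. We prove that every $\epsilon$-LDP protocol, with any amount of interaction and any estimator, satisfies

$$\big(v(\lambda)+e^{-\epsilon}\big)\big(\mu+v(\mu)\big)\ \ge\ e^{-\epsilon}\lambda(1-\lambda).$$

For $\epsilon\ge1$, a two-round protocol shows that this is the only obstruction, up to an additive $O(e^{-\epsilon/2})$ in $\sqrt v$. In particular, the optimal error on a target range $[\lambda_1,\lambda_2]\subseteq[0,1/2]$ has order $e^{-\epsilon}(1+\min\{\lambda_2/\lambda_1,\sqrt{\lambda_2e^{\epsilon}}\})$. This improves on every one-round protocol by a factor of order up to $e^{\epsilon/2}$. The optimal worst-case error is $(\frac12+o(1))e^{-\epsilon/2}$ as $\epsilon\to\infty$, half that of RAPPOR. We also characterize the one-round profiles exactly, and show that not knowing the target costs a factor $(\frac14+o(1))e^{\epsilon/4}$.

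## 1. Introduction

In Local Differential Privacy (LDP), each client randomizes its data before the server sees it. The best-known deployments, RAPPOR [2] and Apple's Count Mean Sketch (CMS) [3], estimate how many clients hold each item. The error of such a protocol may depend on how popular the item is. For large $\epsilon$, CMS has variance about $ne^{-\epsilon/2}$ on every item. Optimized Unary Encoding (OUE) [4] has variance about $4ne^{-\epsilon}$ on rare items, but about $n\lambda$ on a popular item held by a fraction $\lambda$ of the $n$ clients.

Jiang et al. [1] exploit this dependence. Their Generalized Count Mean Sketch (GCMS) interpolates between the two designs, and they choose its parameters for a target frequency. They also suggest discovering the popular items first and retuning as estimates arrive.

This raises a question that optimization within one family cannot answer. When accuracy at the target is bought with accuracy elsewhere, is that the fault of the sketch or a consequence of privacy? A different randomizer, a nonlinear estimator or several rounds might serve all frequencies at once. If they cannot, we would like to know how wide a range one protocol can cover.

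We answer by determining the achievable *error profiles*, meaning the error as a function of the item's frequency. Our contributions are as follows.

1. We prove a trade-off between the errors on different items (Theorem 1). Roughly, each item that the reports distinguish well adds $\lambda e^{-\epsilon}$ to the error on every other item of frequency $\lambda$. The bound holds for every $n$ and $\epsilon$, for fully interactive protocols and for biased estimators.

2. We give a one-parameter family of unbiased two-round protocols that meets this bound at all frequencies simultaneously (Theorems 2 and 3). This yields the optimal error on a target range. It also yields the optimal worst-case error with its leading constant as $\epsilon\to\infty$.

3. We show that the optimal one-round profiles are given, for every $\epsilon$, by mixtures of GCMS (Theorem 4). Hence the lower end of a target range is useless in one round, while in two rounds it can be worth a factor exponential in $\epsilon$.

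4. We determine the price of not knowing the target (Theorem 5). It has order $e^{\epsilon/2}$ for a single GCMS and order $e^{\epsilon/4}$ for a Cauchy mixture of them. Interaction cannot improve the latter order.

## 2. Preliminaries

This section fixes the model and recalls the variance of GCMS. We write

$$\gamma=e^\epsilon,\qquad \kappa=\frac{\sqrt\gamma}{\gamma-1},\qquad \sigma=\sigma(\lambda)=\lambda(1-\lambda).$$

Here $\kappa^2\ge1/\gamma$ is the per-client variance of binary randomized response.

### 2.1 Privacy Model and Error Profiles

Client $i\in[n]$ holds an item $x_i$ from a finite domain $\mathcal D$ with $|\mathcal D|\ge2$. The number of clients holding $x$ is $f(x)$. The server repeatedly chooses a client, whose reply depends on its item, its own coins and the transcript so far. A client may speak many times. The final transcript $T$ includes the server's coins and determines an estimate $\hat f(x)$ for every $x$.

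The protocol is **$\epsilon$-LDP** if changing one client's item changes the probability of any set of transcripts by a factor of at most $\gamma$. It is **one-round** if, given public coins, all clients send one message independently. We write the proofs for discrete transcripts; otherwise probabilities should be read as densities.

**Definition 1 (Error profile).** Fix $\epsilon$. A function $v:[0,1]\to[0,\infty]$ is *achievable* if, for every sequence of domains with $\log|\mathcal D|=o(n)$, there are $\epsilon$-LDP protocols with the following property. For every $\lambda$, and every sequence of datasets and items $x$ with $f(x)/n\to\lambda$,

$$\limsup_{n\to\infty}\ \frac1n\,\mathbb E\big(\hat f(x)-f(x)\big)^2\le v(\lambda).$$

As in [1], the error is measured against the actual count. Our lower bounds on profiles use only domains of fixed size.

### 2.2 The Generalized Count Mean Sketch

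A GCMS client hashes its item into $[m]$. It reports the hash function and a random $s$-subset of $[m]$, which contains its hash value with probability $p$. We let each client draw a fresh pairwise independent hash function. The report then *supports* the client's own item with probability $p$, and any other item with probability $q=s/m$.

The pairs that use the whole privacy budget are

$$\frac p{1-p}=t\sqrt\gamma,\qquad \frac q{1-q}=\frac t{\sqrt\gamma},\qquad t>0.$$

We call this mechanism GCMS($t$). If $q$ is irrational, unary encoding realizes the same pair. CMS corresponds to $t=1$ and OUE to $t=\gamma^{-1/2}$.

Put $A=\lambda+\frac1{\gamma-1}$ and $B=1-\lambda+\frac1{\gamma-1}$, so that $AB=\sigma+\kappa^2$. With $u=\lambda p+(1-\lambda)q$, substitution gives

$$\frac u{p-q}=A+\kappa t,\qquad \frac{1-u}{p-q}=B+\frac\kappa t. \tag{1}$$

The usual unbiased estimator [4] therefore has profile

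$$V_t(\lambda)=\frac{u(1-u)}{(p-q)^2}-\sigma=2\kappa^2+\kappa\Big(\frac At+Bt\Big). \tag{2}$$

Tuning to the target $\lambda$ gives $t=\sqrt{A/B}$ and the value

$$V^*(\lambda)=2\kappa\big(\kappa+\sqrt{AB}\big). \tag{3}$$

This value was also obtained by Pan [5].

**Remark 1.** With $k$ hash functions, the variance in [1, Theorem 3] contains terms such as $p-p^2/k$. A client contributes to only one row of the sketch, so its contributions to different rows are negatively correlated. Including this covariance gives $p-p^2$, as in (2).

## 3. Related Works

### 3.1 LDP Mechanisms for Frequency Estimation

Wang et al. [4] optimize the variance at frequency zero. Jiang et al. [1] and Pan [5] optimize it at a given frequency within families of one-round sketches. The best worst-case variance we know of is $ne^{\epsilon/2}/(e^{\epsilon/2}-1)^2$, attained in [2], [5].

Finding popular items in one phase and estimating them in another goes back at least to Qin et al. [6]. Separate buckets for popular items are used in non-private sketching [7]. Our protocol uses both ideas. The new ingredient is a choice of symbol weights and bucket count that matches a lower bound at every frequency.

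### 3.2 Lower Bounds

Sharp results are known for the error summed over the domain [8], [9]. On a large domain that sum is dominated by rare items, so it does not capture our trade-off.

For the error on a single item, Huang et al. [10] prove an upper bound of order $\sqrt n\,e^{-\epsilon/4}$ and a lower bound of order $\sqrt n\,e^{-\epsilon/2}$. The large-$n$ lower bound of Canonne and Gentle [11] on the maximum error also scales as $e^{-\epsilon/2}$. (Their September 2024 version states a matching rate for Projective Geometry Response. That mechanism has $p\approx1/2$, so its variance on a popular item is about $n\lambda$, and we do not use it as a benchmark.)

The closest lower bound is that of Ghazi et al. [12]. For one-round protocols with $\epsilon\approx\ln n$, even under approximate privacy, they prove that the maximum error is $\tilde\Omega(n^{1/4})$ on large domains. Their argument already uses accuracy together with privacy to limit the information in a report. Our bound concerns mean square error under pure privacy. It allows full interaction, relates any two frequencies and gives the leading constant.

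Three of our tools have known origins. The product form of an interactive transcript is used for Fisher information bounds in [13]. Lemma 1 is a variant of the van Trees inequality [14]. The two-point reduction in Theorem 4 follows the extremal mechanisms of [15].

## 4. Optimal Error Profiles

### 4.1 A Trade-off Between Items

We start with a bound for finite $n$.

**Theorem 1 (Trade-off).** Let $a$ be a probability vector with positive entries on a set of at least two items, and let $\delta=(n\min_y a_y)^{-1/3}$. Draw $P\sim\mathrm{Dirichlet}(\delta na)$, and draw the clients' items independently from $P$. For any $\epsilon$-LDP protocol, the errors $v_x=\frac1n\mathbb E(\hat f(x)-f(x))^2$ satisfy, for every $x$ in the set,

$$(1+\delta)\,\frac{v_x}{a_x+v_x}\ \ge\ \frac1\gamma\sum_{y\ne x}\Big(\frac{a_y}{a_y+v_y}-3\delta\Big).$$

The sum counts, roughly, the items $y$ with $v_y\le a_y$. Each such item needs reports that point clearly to it. Privacy forces the holders of $x$ to send those reports at rate about $1/\gamma$ too, and this blurs the count of $x$. The bound applies even to a protocol designed with knowledge of $a$.

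**Corollary 1.** Every achievable profile satisfies, for all $\lambda,\mu\in(0,1)$,

$$v(\lambda)\ge\kappa^2\qquad\text{and}\qquad \Big(v(\lambda)+\frac1\gamma\Big)\big(\mu+v(\mu)\big)\ge\frac{\lambda(1-\lambda)}\gamma. \tag{4}$$

### 4.2 The Protocol

The protocol has one parameter $\theta\in[1/\gamma,1]$. Put $\eta=\sqrt{\theta/\gamma}\le\theta$. Items of frequency above $\theta$ receive their own symbol. Items between $\eta$ and $\theta$ receive a symbol of reduced weight, and the rest share hash buckets.

**Phase 1: Discovery.** A random set of $n_0=\lceil\sqrt{n\log|\mathcal D|}\rceil$ pilot clients runs GCMS with $m=2$ and $s=1$. Let $\hat P_x$ be the resulting estimate divided by $n_0$ and clipped to $[0,1]$. The server forms the list $L=\{x:\hat P_x\ge\eta\}$, and empties it if $\sum_{x\in L}\hat P_x>2$. It then sets

$$\tau=\Big(1-\sum_{x\in L}\hat P_x\Big)_+,\qquad m=\lfloor\tau/\theta\rfloor+2.$$

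The symbols are the elements of the disjoint union $L\sqcup[m]$. A listed item has weight $\omega_x=\min\{1,\hat P_x/\theta\}$, and each bucket has weight 1. Let $W$ be the total weight and $Z=\gamma+W$. The server publishes the symbols and their weights.

**Phase 2: On-device operations.** Every other client runs Algorithm 1.

> **Algorithm 1: On-device randomizer**
>
> **Input:** item $x_i$; list $L$; bucket count $m$; weights $\omega$.
>
> 1. Draw a pairwise independent hash function $h_i:\mathcal D\to[m]$.
> 2. Set $j=x_i$ if $x_i\in L$, and $j=h_i(x_i)$ otherwise.
> 3. Draw $Y_i$. It equals $j$ with probability $\gamma\omega_j/Z$, each other symbol $j'$ with probability $\omega_{j'}/Z$, and a blank $\bot$ with probability $(\gamma-(\gamma-1)\omega_j)/Z$.
>
> **Output:** $(h_i,Y_i)$.

**Phase 3: Server's estimation.** The estimate $\hat f(x)$ is the unclipped pilot estimate plus $\sum_iU_i$, summed over the other clients, where

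$$U_i=\begin{cases}\dfrac{Z\,\mathbf 1\{Y_i=x\}/\omega_x-1}{\gamma-1},&x\in L,\\[2ex]\dfrac Z{\gamma-1}\cdot\dfrac{m\,\mathbf 1\{Y_i=h_i(x)\}-\mathbf 1\{Y_i\in[m]\}}{m-1},&x\notin L.\end{cases}$$

### 4.3 Theoretical Analysis

Define

$$w_\theta(\lambda)=(\theta-\lambda)_++\frac{\lambda(1-\lambda)}{\theta\gamma}.$$

**Theorem 2 (Privacy and utility).** Let $\epsilon\ge1$. The protocol is $\epsilon$-LDP and unbiased, and it achieves the profile

$$\left(\frac{\sqrt{w_\theta(\lambda)}+5\gamma^{-1/2}}{1-1/\gamma}\right)^2.$$

**Theorem 3 (Optimality).** For every achievable profile $v$ there is a $\theta\in[1/\gamma,1]$ such that

$$v(\lambda)\ge\max\{w_\theta(\lambda)-1/\gamma,\ 1/\gamma\}\qquad\text{for all }\lambda\in(0,1).$$

So for any protocol at all, one member of our family is within an absolute constant factor of it at every frequency in $(0,1)$. The factor tends to 1 wherever $\gamma v(\lambda)\to\infty$.

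### 4.4 Optimal Error on a Target Range

Let $\mathrm{OPT}[\lambda_1,\lambda_2]$ be the infimum, over achievable profiles, of their supremum on $[\lambda_1,\lambda_2]$.

**Corollary 2 (Target range).** Let $\epsilon\ge1$, $0\le\lambda_1\le\lambda_2\le1/2$ and $\lambda_2>0$. Let $v_0$ be the positive root of

$$v_0(\lambda_1+v_0)=e^{-\epsilon}\lambda_2(1-\lambda_2).$$

Then $\sqrt{\mathrm{OPT}[\lambda_1,\lambda_2]}=\sqrt{v_0}+O(e^{-\epsilon/2})$, and

$$\mathrm{OPT}[\lambda_1,\lambda_2]=\Theta\Big(e^{-\epsilon}\Big(1+\min\Big\{\frac{\lambda_2}{\lambda_1},\sqrt{\lambda_2e^\epsilon}\Big\}\Big)\Big).$$

The implied constants are absolute.

Thus a range with bounded ratio $\lambda_2/\lambda_1$ can be served, up to a constant, as accurately as a single yes/no question. Beyond that, the error grows linearly in the ratio until it reaches the order of $V^*(\lambda_2)$.

**Corollary 3 (Worst case).** As $\epsilon\to\infty$,

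$$\mathrm{OPT}[0,1]=\big(\tfrac12+o(1)\big)e^{-\epsilon/2}.$$

Moreover, suppose $\epsilon\to\infty$ and $\min\{n,|\mathcal D|\}\,e^{-\epsilon/2}\to\infty$. Then every $\epsilon$-LDP protocol has mean square error at least $(\frac12-o(1))\,ne^{-\epsilon/2}$ on some dataset and item.

For mean square error, this closes the gap between the exponents in [10].

## 5. One-Round Protocols and Unknown Targets

### 5.1 One-Round Profiles

Suppose that each client draws $t$ from a probability measure $\nu$ on $(0,\infty)$, announces it, and runs GCMS($t$). Define

$$V_\nu(\lambda)=\left(\int\frac{d\nu(t)}{V_t(\lambda)+\sigma(\lambda)}\right)^{-1}-\sigma(\lambda).$$

**Theorem 4 (One-round profiles).** Let $\epsilon>0$. Every $V_\nu$ is achievable in one round by an unbiased estimator. Conversely, if $v$ is achievable in one round, then $v\ge V_\nu$ on $(0,1)$ for some $\nu$.

We always have $V_\nu\ge V^*$. For $\lambda_2\le1/2$ the tuned parameter satisfies $t\le1$, so by (2) the profile $V_t$ is nondecreasing. The one-round optimum on $[\lambda_1,\lambda_2]$ is therefore exactly $V^*(\lambda_2)$, whatever $\lambda_1$ is. Likewise, the one-round optimum on $[0,1]$ is exactly

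$$V_1=V^*(1/2)=\frac{e^{\epsilon/2}}{(e^{\epsilon/2}-1)^2}.$$

The gains in Corollaries 2 and 3 thus hold against every one-round protocol.

### 5.2 The Price of Not Knowing the Target

The *price* of a class of protocols is the infimum of the $\rho$ for which one protocol in the class achieves $\rho V^*$. Such a protocol competes at each frequency with the sketch tuned to that frequency.

**Theorem 5 (Unknown target).** Let $\epsilon\ge1$.

1. For a single GCMS($t$) with its usual estimator, the price is $\cosh^2(\epsilon/4)$.
2. For one-round protocols, it lies between $\frac12\big(\sqrt{2\sinh(\epsilon/2)}-1\big)$ and $1+\sqrt{\cosh(\epsilon/2)}$. The upper bound is achieved by letting $t$ be the square of a standard Cauchy variable.
3. For arbitrary protocols, it is $(\frac14+o(1))e^{\epsilon/4}$ as $\epsilon\to\infty$.

## 6. Discussion

### 6.1 Remarks for Implementation

**Using earlier estimates.** Retuning $(p,s)$, as proposed in [1], cannot go below $V^*$. The larger gain comes from sending the clients the *names* of the popular items. In our protocol this list has at most $2/\eta$ entries. We have not optimized the time needed to find it.

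**Shuffling.** Shuffling is post-processing, so our lower bounds also cover shuffled $\epsilon$-LDP reports. The second part of Corollary 3 includes the regime $e^\epsilon\approx n$ that arises there.

### 6.2 Limitations

Our upper bounds are limits as $n\to\infty$ with $\epsilon$ fixed. A profile is a worst case over the other items, so particular datasets may allow smaller errors. For bounded $\epsilon\ge1$ we determine the interactive profiles only up to constants. The leading constant in Theorem 5(2) lies between $1/2$ and $1/\sqrt2$, and we do not determine it. We treat only pure LDP.

## 7. Numerical Illustration

The table gives $10^3$ times the per-client error on the target range $[0.05,0.2]$. The entries are evaluations of proved formulas, not simulations. The one-round column is $V^*(0.2)$. The two-round column is (8) with $\theta=0.05$. The lower bound is (7) with one item of frequency $0.2$ and sixteen of frequency $0.05$.

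| $\epsilon$ | Best one-round protocol | Our protocol, at most | Any protocol, at least |
|---|---|---|---|
| 6 | 45.2 | 12.1 | 7.18 |
| 8 | 15.3 | 1.62 | 1.05 |
| 10 | 5.48 | 0.218 | 0.144 |
| 12 | 2.00 | 0.0295 | 0.0196 |

## 8. Conclusion

The need to choose a target frequency comes from local privacy itself, and interaction does not remove it. One inequality relates the errors at any two frequencies, and a two-round protocol essentially meets it everywhere. A tuned count mean sketch is exactly optimal on a target range in one round. With a second round, a narrow range can be served with an error that is smaller by a factor exponential in $\epsilon$.

## Appendix A. Proof of Theorem 1 and Corollary 1

In all lower bounds we clip the estimates to $[0,n]$, which can only reduce their error. Let $P$ be random, and let the items $X_1,\dots,X_n$ be independent with law $P$.

Each message depends on only one client's item and coins. Hence

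$$\Pr[T\mid x_1,\dots,x_n]=g_0(T)\prod_i g_i(T,x_i)$$

for some nonnegative functions $g_i$. Privacy gives $g_i(T,y)\le\gamma g_i(T,x)$ for every possible transcript. It follows that the items are independent given $(T,P)$, and that the posteriors $\pi_{ix}=\Pr[X_i=x\mid T,P]$ satisfy

$$\frac{\pi_{ix}}{P_x}\ge\frac1\gamma\cdot\frac{\pi_{iy}}{P_y}. \tag{5}$$

Put $R_x=\frac1n\sum_i\mathbb E[\pi_{ix}(1-\pi_{ix})]$. We first prove two lemmas. In both, $\lambda\in(0,1)$, $P_x\sim\mathrm{Beta}(M\lambda,M(1-\lambda))$, and $P_x$ is independent of $(P_y/(1-P_x))_{y\ne x}$. Then $R_x>0$ by (5).

**Lemma 1.** The error $v_x=\frac1n\mathbb E(\hat f(x)-f(x))^2$ satisfies

$$\frac1{R_x}\ge\frac1{v_x}+\frac1{(1+M/n)\,\sigma(\lambda)}.$$

*Proof.* Write $f=f(x)$, and define

$$N=f-\mathbb E[f\mid T,P],\qquad D=f-\hat f(x),\qquad G=f+M\lambda-(n+M)P_x.$$

Conditional independence gives $\mathbb EN^2=nR_x$. Both $D-N$ and $G-N$ are functions of $(T,P)$, so $\mathbb E[ND]=\mathbb E[NG]=nR_x$.

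Given the items and $T$, the law of $P_x$ is $\mathrm{Beta}(M\lambda+f,\,M(1-\lambda)+n-f)$. So $G$ has conditional mean zero, and $\mathbb E[DG]=0$. Also

$$\mathbb EG^2=\mathbb E(f-nP_x)^2+M^2\operatorname{Var}P_x=\frac{(n+M)M\sigma}{M+1}\le(n+M)\sigma.$$

Bessel's inequality for $N$ and the orthogonal pair $D,G$ gives

$$nR_x\ge\frac{(nR_x)^2}{nv_x}+\frac{(nR_x)^2}{(n+M)\sigma}.$$

Divide by $nR_x^2$. ∎

**Lemma 2.** Suppose the protocols achieve $v$, the domain is fixed, and $M=\Theta(n^{2/3})$. Then $\limsup_n v_x\le v(\lambda)$, and

$$\limsup_n\frac{R_x}{\sigma}\le\frac{v(\lambda)}{v(\lambda)+\sigma}. \tag{6}$$

The right side is read as 1 if $v(\lambda)=\infty$.

*Proof.* The fourth moments of the Beta and binomial laws give

$$\mathbb E(f(x)/n-\lambda)^4=O(M^{-2}+n^{-2})=o(1/n).$$

The normalized squared error is at most $n$. So, for fixed $\zeta>0$, the datasets with $|f(x)/n-\lambda|>\zeta$ contribute $o(1)$ to $v_x$. This remains true for some sequence $\zeta_n\to0$. Apply Definition 1 to the worst remaining dataset for each $n$. This proves the first claim, and Lemma 1 then gives (6). ∎

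**Proof of Theorem 1.** Let $M=\delta n$. The Dirichlet law meets the assumptions of Lemma 1 for each item $y$, with $\lambda=a_y$. Since $\sigma(a_y)\le a_y$,

$$\frac{R_y}{a_y}\le(1+\delta)\frac{v_y}{a_y+v_y},\qquad\text{and hence}\qquad 1-\frac{R_y}{a_y}\ge\frac{a_y}{a_y+v_y}-\delta.$$

Define $r_y=\frac1{nP_y}\sum_i\mathbb E[\pi_{iy}^2\mid P]$. Then $0\le r_y\le1$ and $\mathbb E[P_yr_y]=a_y-R_y$. By (5),

$$R_x=\frac1n\sum_i\sum_{y\ne x}\mathbb E[\pi_{ix}\pi_{iy}]\ge\frac1\gamma\sum_{y\ne x}\mathbb E[P_xr_y].$$

Every item satisfies $\mathbb E|P_y/a_y-1|\le(Ma_y)^{-1/2}\le\delta$. Therefore

$$\frac{\mathbb E[P_xr_y]}{a_x}\ge\frac{\mathbb E[P_yr_y]}{a_y}-2\delta\ge\frac{a_y}{a_y+v_y}-3\delta.$$

Sum over $y\ne x$ and use the upper bound on $R_x/a_x$. ∎

**Proof of Corollary 1.** Fix $a$ and let $n\to\infty$. Theorem 1 and Lemma 2 give

$$\frac{v(a_x)}{a_x+v(a_x)}\ge\frac1\gamma\sum_{y\ne x}\frac{a_y}{a_y+v(a_y)}. \tag{7}$$

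Take $a_x=\lambda$, then $\lfloor(1-\lambda)/\mu\rfloor$ items of mass $\mu$, and one more item for any remaining mass. This yields

$$\frac{v(\lambda)}\lambda\ge\frac1\gamma\cdot\frac{1-\lambda-\mu}{\mu+v(\mu)}\ge\frac1\gamma\Big(\frac{1-\lambda}{\mu+v(\mu)}-1\Big),$$

which implies the second inequality in (4).

For the first, use two items and the prior of Lemma 2. Condition on $P$, and for the moment evaluate $\sigma,A,B$ at $P_x$. By (5), the odds of $\pi_{ix}$ are within a factor $\gamma$ of the odds of $P_x$. Equivalently,

$$P_x-\sigma/B\le\pi_{ix}\le P_x+\sigma/A.$$

A centered variable with values in $[-\beta,\alpha]$ has variance at most $\alpha\beta$. Since $\mathbb E[\pi_{ix}\mid P]=P_x$,

$$\mathbb E[\pi_{ix}(1-\pi_{ix})\mid P]\ge\sigma-\frac{\sigma^2}{AB}=\frac{\sigma\kappa^2}{\kappa^2+\sigma}.$$

Now $P_x\to\lambda$ in probability, so (6) gives $v(\lambda)\ge\kappa^2$. ∎

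## Appendix B. Proof of Theorem 2

**Privacy.** The probabilities in Algorithm 1 sum to $(W+\gamma)/Z=1$. For every input, symbol $j$ has probability in $[\omega_j/Z,\gamma\omega_j/Z]$, and $\bot$ has probability in $[1/Z,\gamma/Z]$. The hash function is independent of the item, and each client speaks once. So the protocol is $\epsilon$-LDP.

**Unbiasedness.** Condition on Phase 1. If $x\in L$, then $\Pr[Y_i=x]$ is $\gamma\omega_x/Z$ when $x_i=x$, and $\omega_x/Z$ otherwise. So $\mathbb EU_i=\mathbf 1\{x_i=x\}$.

If $x\notin L$ and $x_i\ne x$, then $h_i(x)$ is uniform and independent of $Y_i$, so $\mathbb EU_i=0$. If $x\notin L$ and $x_i=x$, then

$$\mathbb EU_i=\frac{m\gamma-(\gamma+m-1)}{(\gamma-1)(m-1)}=1.$$

The pilot estimate is unbiased for the pilot count and has variance $O_\epsilon(n_0)=o(n)$. Hence $\hat f(x)$ is unbiased, and its normalized error is $\mathbb ES+o(1)$, where

$$S=\frac1n\sum_i\operatorname{Var}(U_i\mid\text{Phase 1}).$$

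**The pilot.** We have $\log|\mathcal D|=o(n_0)$. Apply Hoeffding's inequality to the choice of pilot clients and to their reports, and take a union bound over items. This shows that $\max_y|\hat P_y-f(y)/n|=o(1)$ with probability $1-o(1)$. The $U_i$ are always bounded in terms of $\epsilon$ and $\theta$, so the exceptional event contributes $o(1)$.

On the good event, for large $n$, at most $2/\eta$ items pass the threshold. So the list is not emptied, and the unlisted items have total frequency $\tau+o(1)$. From now on we omit $o(1)$ terms. The choice of weights gives

$$W\le1/\theta+2,\qquad Z/\gamma\le3,\qquad \theta Z/\gamma\le\theta+3/\gamma.$$

Let $f(x)/n\to\lambda$, and put $\Gamma=(1-1/\gamma)^{-2}$ and $g=(\theta-\lambda)_+$.

If $x\in L$, a holder of $x$ has variance $\Gamma(Z/(\gamma\omega_x)-1)$. Any other client has variance at most $\Gamma Z/(\gamma^2\omega_x)$. Thus

$$\frac S\Gamma\le\lambda\Big(\frac Z{\gamma\omega_x}-1\Big)+\frac Z{\gamma^2\omega_x}.$$

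**Case 1: $x\in L$ and $\lambda\ge\theta$.** Here $\omega_x=1$, and the other symbols have total weight at most $(1-\lambda)/\theta+2$. So

$$S\le\Gamma\Big(\frac{\lambda W}\gamma+\frac{\gamma+W}{\gamma^2}\Big),\qquad W\le\frac{1-\lambda}\theta+3. \tag{8}$$

In particular, $S/\Gamma\le w_\theta(\lambda)+6/\gamma$.

**Case 2: $x\in L$ and $\lambda<\theta$.** Here $\lambda\ge\eta$ and $\omega_x=\lambda/\theta$. Since $\gamma\lambda\ge\sqrt{\theta\gamma}\ge\sqrt{g\gamma}$,

$$\frac S\Gamma\le g+\frac3\gamma+\frac{3\theta}{\gamma\lambda}=g+\frac6\gamma+\frac{3g}{\gamma\lambda}\le g+\frac6\gamma+3\sqrt{\frac g\gamma}.$$

**Case 3: $x\notin L$.** Here $\lambda\le\eta$. A client with $x_i\ne x$ has variance

$$\frac{Z^2}{(\gamma-1)^2}\cdot\frac{\Pr[Y_i\in[m]]}{m-1}=\frac{Z\,\big(m+(\gamma-1)\mathbf 1\{x_i\notin L\}\big)}{(\gamma-1)^2(m-1)}.$$

Since $m-1\ge\max\{1,\tau/\theta\}$, these clients contribute at most

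$$\Gamma\,\frac Z\gamma\Big(\theta+\frac2\gamma\Big)\le\Gamma\Big(\theta+\frac9\gamma\Big)$$

to $S$. The holders of $x$ contribute at most $9\Gamma\lambda$, because $|U_i|\le Z/(\gamma-1)$. Hence $S/\Gamma\le g+10\eta+9/\gamma$. Finally, $\eta^2=\theta/\gamma\le(g+\eta)/\gamma$ implies $\eta\le\sqrt{g/\gamma}+1/\gamma$.

In every case,

$$S/\Gamma\le w_\theta+10\sqrt{w_\theta/\gamma}+19/\gamma\le\big(\sqrt{w_\theta}+5\gamma^{-1/2}\big)^2.\qquad∎$$

## Appendix C. Proof of Theorem 3 and Its Corollaries

**Proof of Theorem 3.** Let

$$\theta=\min\Big\{1,\ \inf_{0<\mu<1}\big(\mu+v(\mu)\big)\Big\}.$$

Corollary 1 gives $v\ge1/\gamma$ on $(0,1)$, so $\theta\ge1/\gamma$.

If $\lambda<\theta$, then $v(\lambda)\ge\theta-\lambda$ by the definition of $\theta$, while $\sigma/(\theta\gamma)\le1/\gamma$. If $\lambda\ge\theta$, then $\theta<1$ equals the infimum, and (4) gives $v(\lambda)+1/\gamma\ge\sigma/(\theta\gamma)$. In both cases $v(\lambda)\ge w_\theta(\lambda)-1/\gamma$. ∎

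**Proof of Corollary 2.** Suppose a profile is at most $\bar v$ on the range. Apply (4) with $\lambda=\lambda_2$ and with $\mu$ in the range tending to $\lambda_1$. This gives $(\bar v+1/\gamma)(\lambda_1+\bar v)\ge\sigma(\lambda_2)/\gamma$. So $\bar v\ge\max\{v_0-1/\gamma,\,1/\gamma\}$.

Conversely, take $\theta=\max\{\lambda_1+v_0,\,1/\gamma\}$, which is at most 1 because $v_0\le1/2$. On the range we have $w_\theta(\lambda)\le v_0$ when $\lambda\ge\theta$, and $w_\theta(\lambda)\le v_0+2/\gamma$ when $\lambda<\theta$. Theorem 2 gives the matching upper bound. The second formula follows from

$$v_0=\Theta\Big(\min\Big\{\frac{\lambda_2}{\lambda_1\gamma},\sqrt{\frac{\lambda_2}\gamma}\Big\}\Big).\qquad∎$$

**Proof of Corollary 3.** For $\gamma\ge4$, the choice $\theta=1/(2\sqrt\gamma)$ gives $w_\theta\le\theta+1/\gamma$ on $[0,1]$. Theorem 2 then gives the upper bound. Corollary 2 on $[0,1/2]$ gives the lower bound.

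For the second claim, suppose the worst-case error is at most $\beta n/\sqrt\gamma$ along a subsequence. Fix $C>0$ and put $K=\lceil C\sqrt\gamma\rceil$. Apply Theorem 1 to one item of mass $1/2$ and $K$ items of mass $1/(2K)$. The domain is eventually large enough, and $\delta=(2K/n)^{1/3}\to0$. Multiplying by $\sqrt\gamma$ and passing to the limit gives

$$2\beta\ge\frac C{1+2C\beta}.$$

Letting $C\to\infty$ gives $\beta\ge1/2$. ∎

## Appendix D. Proof of Theorem 4

Write $I_t=1/(V_t+\sigma)$ and $I_\nu=\int I_t\,d\nu$. By (1), $I_t\le(\gamma-1)^2$. So $I_\nu$ is continuous and positive on $[0,1]$.

**Achievability.** A random set of clients runs the pilot of Section 4.2. In the same round, each other client draws $t_i\sim\nu$ and runs GCMS($t_i$), with parameters $p_i,q_i$. Let $J_i$ indicate that its report supports $x$. The server adds to the pilot estimate the terms

$$U_i=\hat P_x+\frac{I_{t_i}(\hat P_x)}{I_\nu(\hat P_x)}\Big(\frac{J_i-q_i}{p_i-q_i}-\hat P_x\Big).$$

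The weights $I_{t_i}/I_\nu$ have mean 1. So, given the pilot, $\mathbb EU_i=\mathbf 1\{x_i=x\}$.

By (1), $|U_i-\hat P_x|\le(\gamma-1)/\min I_\nu$. Also $\hat P_x\to\lambda$ in probability. By bounded convergence, the normalized error tends to

$$\frac{\int I_t^2\,(V_t+\sigma)\,d\nu}{I_\nu^2}-\sigma=V_\nu(\lambda).$$

**Converse.** Fix a domain of size $d$ and $\lambda\in(0,1)$. For each item $x$, use the prior of Lemma 2, with the mass $1-P_x$ spread evenly over the other items.

Fix the public coins and a client with randomizer $Q$. Define

$$\bar Q(z)=\frac1d\sum_xQ(z\mid x),\qquad \ell_x(z)=\frac{Q(z\mid x)}{\bar Q(z)}\in[1/\gamma,\gamma].$$

A uniformly random item other than $x$ has relative likelihood $\ell'_x=(d-\ell_x)/(d-1)=1+O_\epsilon(1/d)$. Given $P$ and the public coins, the other clients' messages carry no information about this client's item. So its term in $R_x$ is

$$\mathbb E\sum_z\bar Q(z)\frac{P_x(1-P_x)\,\ell_x\ell'_x}{P_x\ell_x+(1-P_x)\ell'_x}=\sigma\sum_z\bar Q(z)\,\phi(\ell_x(z))+O_\epsilon(d^{-1}+M^{-1/2}),$$

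where $\phi(\ell)=\ell/(\lambda\ell+1-\lambda)$ is concave.

Fix $z$ and let $b=\min_x\ell_x(z)$. The values $\ell_x(z)$ lie in $[b,\gamma b]$ and average to 1. Define $q\in[0,1]$ by $q\gamma b+(1-q)b=1$, and put $p=q\gamma b$. If $0<q<1$, then $(p,q)$ are the parameters of some GCMS($t$). Concavity gives

$$\frac1d\sum_x\phi(\ell_x)\ge q\,\phi(\gamma b)+(1-q)\,\phi(b)=\frac{pq}u+\frac{(1-p)(1-q)}{1-u}=1-\sigma I_t(\lambda).$$

The last equality follows on substituting $p=u+(1-\lambda)(p-q)$ and $q=u-\lambda(p-q)$. If $q\in\{0,1\}$, all the $\ell_x$ equal 1, and the bound holds with $I_0=I_\infty=0$. With these values, $I_t(\lambda)$ is continuous in $t\in[0,\infty]$.

Let $\nu_{n,d}$ be the law of $t$ for random public coins, a uniformly random client, and $z\sim\bar Q$. This law does not depend on $\lambda$. We have shown

$$\frac1d\sum_x\frac{R_x}\sigma\ge1-\sigma\int I_t(\lambda)\,d\nu_{n,d}-O_{\epsilon,\lambda}(d^{-1}+M^{-1/2}).$$

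Take weak subsequential limits on the compact space $[0,\infty]$, first in $n$ and then in $d$. By (6), the limit $\nu$ satisfies

$$I_\nu(\lambda)\ge\frac1{v(\lambda)+\sigma}\qquad\text{for every }\lambda\in(0,1).$$

Moving any mass at $0$ or $\infty$ to $t=1$ only increases $I_\nu$. Hence $v\ge V_\nu$. ∎

## Appendix E. Proof of Theorem 5

We use the identity $A+B=2\kappa\cosh(\epsilon/2)$. We also use that $V^*$ takes its minimum value $4\kappa^2$ at $\lambda=0$ and $\lambda=1$.

**Part 1.** By (2),

$$\frac{V_t(0)+V_t(1)}2=2\kappa^2+\kappa(A+B)\frac{t+1/t}2\ge4\kappa^2\cosh^2(\epsilon/4).$$

The profile $V_1$ is constant and equals the right side.

**Part 2.** Since $\epsilon\ge1$, we have $\kappa<1$. By (1), for every $t$,

$$\sigma(\kappa)\,I_t(\kappa)\le\frac1{1+t},\qquad \sigma(1-\kappa)\,I_t(1-\kappa)\le\frac t{1+t}.$$

So, for any $\nu$, we have $\sigma I_\nu\le1/2$ at one of these two frequencies. There $V_\nu\ge\kappa(1-\kappa)$, while $AB=\kappa$ and $V^*=2\kappa(\kappa+\sqrt\kappa)$. The ratio is at least $(\kappa^{-1/2}-1)/2$. Theorem 4 and $\kappa^{-1}=2\sinh(\epsilon/2)$ give the lower bound.

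For the upper bound, partial fractions show that for $\alpha,\beta>0$,

$$\frac2\pi\int_0^\infty\frac{z^2\,dz}{(1+z^2)(\alpha^2+z^2)(\beta^2+z^2)}=\frac1{(1+\alpha)(1+\beta)(\alpha+\beta)}.$$

Put $t=z^2$, $\alpha^2=A/\kappa$ and $\beta^2=\kappa/B$. Then $I_t=z^2/\big(\kappa B(\alpha^2+z^2)(\beta^2+z^2)\big)$. For standard Cauchy $z$ we obtain

$$1/I_\nu=(\sqrt\kappa+\sqrt A)(\sqrt\kappa+\sqrt B)(\kappa+\sqrt{AB}).$$

Subtracting $\sigma=AB-\kappa^2$ and dividing by (3) gives

$$\frac{V_\nu}{V^*}=1+\frac{\sqrt A+\sqrt B}{2\sqrt\kappa}\le1+\sqrt{\frac{A+B}{2\kappa}}=1+\sqrt{\cosh(\epsilon/2)}.$$

**Part 3.** Suppose that $\rho V^*$ is achievable. The first inequality in (4), with $\lambda\to0$, gives $\rho\ge1/4$. The second, with $\lambda=1/2$ and $\mu\to0$, gives

$$\big(\rho V^*(1/2)+1/\gamma\big)\cdot4\rho\kappa^2\ge\frac1{4\gamma}.$$

Since $V^*(1/2)\sim\gamma^{-1/2}$ and $\kappa^2\sim1/\gamma$, we get $\rho\ge(\frac14-o(1))\gamma^{1/4}$.

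Conversely, take $\theta=\gamma^{-3/4}$ and let $H(\lambda)=\max\{\gamma^{-3/4},\,\sigma\gamma^{-1/4}\}$. Then $w_\theta\le H+1/\gamma$. Because $\gamma H\ge\gamma^{1/4}\to\infty$, Theorem 2 achieves $(1+o(1))H$, uniformly in $\lambda$. Finally, using $\sqrt\sigma\le1/2$,

$$V^*\ge\max\big\{4/\gamma,\ 2\sqrt{\sigma/\gamma}\big\}\ge4\gamma^{-1/4}H.$$

So the price is at most $(\frac14+o(1))\gamma^{1/4}$. ∎
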